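# The size of an accurate eigenvalue reformulation of the cubic regularization model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jia, Liang, Shen and Zhang showed that the multiplier of the cubic regularization subproblem in $n$ variables is the largest real eigenvalue of a quadratic eigenvalue problem (QEP) of order $n+1$. In the hard case, a perturbation of size $\eta$ can move this eigenvalue by $\sqrt\eta$, even when the multiplier is well conditioned. In this paper, we determine how large an eigenvalue problem must be to avoid a loss of digits. Consider any real eigenvalue problem, linear or nonlinear, that has $C^2$ entries and has the multiplier as an eigenvalue. Suppose that its order is at most $n(n+1)/2$ and the eigenspace is one-dimensional in the easy case, or that its order is at most $n(n+1)/4$ and its entries are rational functions. We prove that, on a sequence of uniformly well-conditioned instances, suitable perturbations of size $\eta\to0$ cause errors of at least a constant times $\eta^{3/4}$. The first threshold is asymptotically sharp: an explicit matrix of order $n(n+3)/2+2$ has error $O(\eta)$ on such instances. If the characteristic polynomial must be a power of the determinant of the QEP, then for $n\ge2$ the least order of a complex matrix with $C^2$ entries that avoids the $\sqrt\eta$ error is exactly $(n+1)2^{\lfloor n/2\rfloor}$.

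**Key words.** Cubic regularization, Eigenvalue problem, Hard case, Conditioning, Lower bound, Borsuk–Ulam theorem

**AMS subject classifications.** 90C30, 65K05, 65F15, 65F35, 55M20

## 1 Introduction

Each step of the cubic regularization of Newton's method [4, 13] requires the solution of

$$\min_{h\in\mathbb R^n}\ g^{\mathrm T}h+\frac12h^{\mathrm T}Hh+\frac\sigma3\|h\|^3, \tag{1.1}$$

where $H$ is symmetric and $\sigma>0$. The essential unknown is the multiplier $\lambda_{\rm opt}=\sigma\|h_{\rm opt}\|$ of a global minimizer $h_{\rm opt}$.

One way to compute such a multiplier is to solve a single eigenvalue problem. For the trust-region subproblem, this approach goes back to Gander, Golub and von Matt [6] and was made into a general solver by Adachi *et al.* [1]. Lieder [12] obtained a pencil of order $2n+2$ for (1.1). Jia, Liang, Shen and Zhang [10, Theorem 3.1] then showed that $\lambda_{\rm opt}$ is the largest real eigenvalue of the QEP

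$$G(\lambda)=\begin{bmatrix}\lambda^2&\sigma g^{\mathrm T}\\ \sigma g&(H+\lambda I)^2\end{bmatrix}. \tag{1.2}$$

In [10, Remark 3.1], they note the drawback that (1.2) contains $H^2$, and the advantage that many other reformulations can be derived from it.

It is natural to ask whether some reformulation determines $\lambda_{\rm opt}$ as accurately as the data do. The QEP does not: in the hard case its eigenvalue is defective, and half of the digits can be lost. The conditioning of the trust-region eigenvalue problem is computed in [11]. In polynomial rootfinding, several particular reductions to eigenvalue problems are known to be unstable [7, 15]. These results treat one construction at a time, and we know of no published bound that applies to all reformulations of (1.1).

Our aim is to prove such bounds. We allow eigenvalue problems with arbitrary $C^2$ dependence on $\lambda$, $H$ and $g$, and measure accuracy under worst-case normwise perturbations. The results are as follows.

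1. A real reformulation of order at most $n(n+1)/2$, with a one-dimensional eigenspace in the easy case, loses at least a quarter of the digits on some well-conditioned instances. If the entries are rational, the same holds up to order $n(n+1)/4$ with no assumption on the eigenspace (Theorem 3.1).
2. A real matrix of order $n(n+3)/2+2$, affine in $(H,g)$, has an error linear in the perturbation, except on the boundary of the hard case (Theorem 4.1). The first bound above therefore has the right leading constant.
3. That matrix has eigenvalues which $G$ does not have. If the characteristic polynomial must be a power of $\det G$, then for $n\ge2$ the least order of a complex matrix that avoids losing half of the digits is $(n+1)2^{\lfloor n/2\rfloor}$ (Theorem 5.2).

The lower bounds come from the symmetry of the hard case. When the smallest eigenvalue of $H$ is multiple, the minimizers can form a sphere, and an accurate reformulation must give independent eigenvectors to antipodal minimizers. Topological obstructions for matrix families have a precedent in the crossing rule of [5]. Our two constructions borrow the lifting $h\mapsto hh^{\mathrm T}$ from semidefinite relaxation (see, e.g., [16]) and the use of Clifford matrices to write powers of a quadratic polynomial as determinants [14].

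The rest of the paper proceeds as follows. Section 2 defines reformulations and their loss of accuracy. Section 3 proves the quadratic lower bound, and section 4 gives the matching construction. Section 5 treats reformulations without extra eigenvalues, and section 6 concludes.

**Notation.** ${\rm Sym}_n$ is the space of real symmetric $n\times n$ matrices, and $S^{d-1}$ is the unit sphere of $\mathbb R^d$. Norms are Euclidean or spectral unless marked F (Frobenius). We write $A^\dagger$, $A^*$, ${\rm nul}\,A$ and $s_{\min}(A)$ for the Moore–Penrose inverse, the conjugate transpose, the nullity and the smallest singular value. Finally, $x\vee y=(xy^{\mathrm T}+yx^{\mathrm T})/2$.

## 2 The cubic regularization model and its reformulations

We fix $\sigma>0$ and call $(H,g)$ an instance.

**Theorem 2.1.** ([4, Theorem 3.1]) *A vector $h$ is a global minimizer of (1.1) if and only if $(H+\lambda I)h=-g$ and $H+\lambda I\succeq0$, where $\lambda=\sigma\|h\|$. If $H+\lambda I\succ0$, the minimizer is unique.*

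Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $H$, and let $\mathcal E_1$ be the eigenspace of $\theta_1$. We consider instances with $\lambda_{\rm opt}>0$ and put $a=\lambda_{\rm opt}+\theta_1$. The instance is *easy* if $a>0$ and *hard* if $a=0$.

**Definition 2.1.** Let $\Pi_1$ be the orthogonal projector onto $\mathcal E_1$. The *margin* of an instance is

$$\mu=\max\left\{\frac{\|\Pi_1h_{\rm opt}\|^2}{\|h_{\rm opt}\|^2},\ \frac a{a+\lambda_{\rm opt}}\right\}.$$

A hard instance with $\mu>0$ is *strictly hard*, and its *multiplicity* is $\dim\mathcal E_1$.

In the hard case, $g\perp\mathcal E_1$ and $\mu=1-\sigma^2\|(H-\theta_1I)^\dagger g\|^2/\theta_1^2$. Thus $\mu$ vanishes only on the boundary of the hard case. The instance $(-I,0)$ is strictly hard of multiplicity $n$. Remark 4.1 will show that $\lambda_{\rm opt}$ is uniformly well conditioned on bounded sets of instances where $\mu$ and $\lambda_{\rm opt}$ are bounded away from zero.

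**Definition 2.2.** A *reformulation of order $N$* is a $C^2$ map $P(\lambda;H,g)$ from an open subset of $\mathbb R\times{\rm Sym}_n\times\mathbb R^n$ to the real or complex $N\times N$ matrices, which is singular whenever $\lambda=\lambda_{\rm opt}(H,g)$. It is *simple* if the nullity there is one for every easy instance. It is *rational* if its entries are rational functions whose denominators do not vanish on the domain.

The QEP (1.2), its linearizations in [10] and the pencil of [12] are real, simple and rational. Some smoothness is necessary for a lower bound, since otherwise the scalar $\lambda-\lambda_{\rm opt}(H,g)$ would qualify.

From now on, $(H_0,g_0)$ is a strictly hard instance with multiplier $\lambda_0$, margin $\mu_0$ and multiplicity $p$. The domain of $P$ contains $(\lambda_0,H_0,g_0)$.

**Definition 2.3.** Suppose that every neighborhood of $(H_0,g_0)$ contains hard instances $(H_j,g_0)$ of margin at least $\mu_0/2$, for which there are positive numbers $a_j\to0$ and matrices $\Delta_j$ with

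$$\|\Delta_j\|=O(a_j^\beta),\qquad \det\big[P(\lambda_{\rm opt}(H_j,g_0)+a_j;H_j,g_0)+\Delta_j\big]=0 .$$

We then say that $P$ *loses a quarter of the digits* near $(H_0,g_0)$ if $\beta=4/3$, and *loses half of the digits* if $\beta=2$.

In this situation, a backward error of size $\eta$ can push the largest real eigenvalue above the multiplier by a constant times $\eta^{1/\beta}$. For example, at a hard instance and for a unit vector $u\in\mathcal E_1$,

$$G(\lambda_{\rm opt}+\varepsilon)\begin{bmatrix}0\\u\end{bmatrix}=\varepsilon^2\begin{bmatrix}0\\u\end{bmatrix}.$$

Hence $G$ loses half of the digits near every strictly hard instance.

We next pass to local coordinates. Let the columns of $U\in\mathbb R^{n\times p}$ be an orthonormal basis of the eigenspace $\mathcal E_1$ of $H_0$. Set

$$h_0=-(H_0+\lambda_0I)^\dagger g_0,\qquad \rho=\big(\lambda_0^2/\sigma^2-\|h_0\|^2\big)^{1/2}>0 .$$

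For $A\in{\rm Sym}_p$ and $b\in\mathbb R^p$ of norm less than a small $\delta$, define

$$K(A,b)=P(\lambda_0;\,H_0+UAU^{\mathrm T},\,g_0-\rho Ub),\qquad K(A)=K(A,0).$$

**Lemma 2.1.** *For sufficiently small $\delta$, the following hold.*

*(i) If $A\succ0$ and $\|u\|=1$, then $K(A,Au)$ is singular, with nullity one if $P$ is simple. If $A\succeq0$ is singular, then so is $K(A)$.*

*(ii) If the loss in Definition 2.3 does not occur for the exponent $\beta$, then*

$$\text{no sequence }A_j\succ0\text{ has }\lambda_{\min}(A_j)\to0\text{ and }s_{\min}(K(A_j))=O\big(\lambda_{\min}(A_j)^\beta\big). \tag{2.1}$$

*Proof.* For (i), the vector $h=h_0+\rho Uu$ satisfies $\sigma\|h\|=\lambda_0$ and

$$(H_0+UAU^{\mathrm T}+\lambda_0I)h=-(g_0-\rho UAu).$$

The matrix on the left is positive definite, so the instance is easy with multiplier $\lambda_0$. If $A\succeq0$ and $Au=0$, let $\varepsilon\downarrow0$ in $K(A+\varepsilon I,\varepsilon u)$.

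For (ii), let $A\succ0$ be small. Since $g_0\perp{\rm span}(U)$ and $\mu_0>0$, the instance $(H_0+UAU^{\mathrm T},g_0)$ is hard. Its multiplier is $\lambda_0-\lambda_{\min}(A)$, and its margin tends to $\mu_0$ as $A\to0$. It remains to note that $s_{\min}(K(A))$ is the distance from $K(A)$ to the singular matrices. □

## 3 A quadratic lower bound

We shall reduce the nullity of $A$ from $p$ to $1$, one dimension at a time, and show that the nullity of $K(A)$ falls substantially at each step.

### 3.1 Two preliminary lemmas

**Lemma 3.1.** *Let $M_0$ be a real or complex square matrix of nullity $m\ge1$. Let $V$ and $W$ be orthonormal bases of the null spaces of $M_0$ and $M_0^*$. Put $\widehat M=W^*M_1V$ and $M(\varepsilon)=M_0+\varepsilon M_1+O(\varepsilon^2)$, where $\varepsilon\downarrow0$.*

*(i) $s_{\min}(M(\varepsilon))\le\varepsilon\,s_{\min}(\widehat M)+O(\varepsilon^2)$, uniformly when $M_1$ and the constant in the remainder are bounded.*

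*(ii) ${\rm nul}\,M(\varepsilon)\le{\rm nul}\,\widehat M$ for small $\varepsilon$. Also, $\det M(\varepsilon)=c\,\varepsilon^m(\det\widehat M+O(\varepsilon))$, where $c\ne0$ is independent of $M_1$.*

*(iii) If $\varepsilon_j\downarrow0$, $v_j\to v$ and $(M_0+\varepsilon_jM_1+o(\varepsilon_j))v_j=0$, then $v=Vy$ with $\widehat My=0$.*

*Proof.* For a unit vector $y$, the vector $v=Vy-\varepsilon M_0^\dagger M_1Vy$ has norm at least one, and $M(\varepsilon)v=\varepsilon W\widehat My+O(\varepsilon^2)$. This gives (i). In singular vector bases of $M_0$, the Schur complement of the nonsingular block is $\varepsilon\widehat M+O(\varepsilon^2)$, which gives (ii). For (iii), we have $M_0v=0$. Multiply the equation by $W^*/\varepsilon_j$ and take the limit. □

For reformulations that are not simple, eigenvectors need not depend continuously on the data. We then use the following version of the Borsuk–Ulam theorem.

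**Lemma 3.2.** *Let $d\ge2$, let $\pi$ be an even polynomial that does not vanish identically on $S^{d-1}$, and put $\Omega=\{x\in S^{d-1}:\pi(x)\ne0\}$. Let $f:\Omega\to\mathbb R^k$ be an odd polynomial map divided by $\pi$. If $0<c\le\|f\|\le C$ on $\Omega$, then $k\ge d$.*

*Proof.* Suppose not, and append zero components so that $k=d-1$. By Sard's theorem, for almost every $\Lambda\in\mathbb R^{k\times d}$ the set

$$\mathcal C=\{(x,t)\in\Omega\times\mathbb R:\ tf(x)=\Lambda x\}$$

is a smooth curve. We may also require that the null space of $\Lambda$ meet the sphere in just two points $\pm x_0$, both in $\Omega$. The curve is bounded, since $|t|\le\|\Lambda\|/c$.

Each irreducible component of the Zariski closure of $\mathcal C$ has dimension at most one and is not contained in $\{\pi=0\}$. So this closure adds only finitely many points. A real algebraic curve has an even number of half-branches at each point [3, Section 9.5]. Consequently, the Euclidean closure $\overline{\mathcal C}$ is a finite graph with all degrees even. The same is true of its quotient by the free involution $(x,t)\mapsto(-x,t)$.

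On $\overline{\mathcal C}$ we have $\|\Lambda x\|\le C|t|$. Hence $t$ vanishes at exactly one point of the quotient, the class of $(x_0,0)$. It changes sign there: a tangent vector $(\dot x,\dot t)\neq 0$ satisfies $\dot tf(x_0)=\Lambda\dot x$, and $\Lambda$ is injective on $x_0^\perp$, so $\dot t\ne0$. The part of the quotient where $t\ge0$ is therefore a finite graph with exactly one vertex of odd degree. This is impossible. □

### 3.2 Antipodal minimizers

In this subsection, $P$ is real and (2.1) holds with $\beta=4/3$.

**Lemma 3.3.** *Let $S$ be the unit sphere of a subspace of $\mathbb R^p$ of dimension $d$, where $1\le d\le\max(1,p-1)$. Let $A(x)\in{\rm Sym}_p$ be an even polynomial in $x$, and let $C(x)\in\mathbb R^{s\times N}$ be linear in $x$. Suppose that for every $x\in S$,*

$$A(x)\succeq0,\qquad\|A(x)\|<\delta,\qquad A(x)x=0,$$

*and that $K(A(x))$ and $C(x)$ have no common nonzero null vector. Then $s\ge d+1$ if $P$ is simple, and $s\ge(d+1)/2$ if $P$ is rational.*

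*Proof.* By compactness, there is $c>0$ such that

$$\|K(A(x))z\|+\|C(x)z\|\ge c\|z\|\qquad(x\in S,\ z\in\mathbb R^N). \tag{3.1}$$

For small $\varepsilon>0$, Lemma 2.1(i) provides unit null vectors $v_\pm$ of $K(A(x)+\varepsilon I,\pm\varepsilon x)$. They satisfy $K(A(x))v_\pm=O(\varepsilon)$. By (3.1), the norms of $C(x)v_\pm$ are bounded above and away from zero. All estimates are uniform in $x$.

We claim that, for all small $\varepsilon$, the lines spanned by $C(x)v_+$ and $C(x)v_-$ make an angle of at least $\varepsilon$, for every choice of $x$ and $v_\pm$. Otherwise, along a sequence $\varepsilon\to0$, there are bounded numbers $\nu$ such that $z=v_+-\nu v_-$ satisfies $C(x)z=O(\varepsilon)$. Then (3.1) gives $z=O(\varepsilon)$. Write

$$K(A(x)+\varepsilon I,\pm\varepsilon x)=K(A(x)+\varepsilon I)\pm\varepsilon Y+O(\varepsilon^2)$$

with $Y$ bounded. It follows that

$$K(A(x)+\varepsilon I)(v_++\nu v_-)=-\varepsilon Yz+O(\varepsilon^2)=O(\varepsilon^2).$$

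Here $\|v_++\nu v_-\|=\|2v_+-z\|\to2$ and $\lambda_{\min}(A(x)+\varepsilon I)=\varepsilon$. This contradicts (2.1) and proves the claim.

Fix such an $\varepsilon$. Let $v(x)$ be a nonzero null vector of $K(A(x)+\varepsilon I,\varepsilon x)$, and put $\psi(x)=C(x)v(x)$. Since $A$ is even and $C$ is odd,

$$\text{the lines spanned by }\psi(x)\text{ and }\psi(-x)\text{ make an angle of at least }\varepsilon. \tag{3.2}$$

For $d=1$, this gives $s\ge2$. Assume henceforth that $2\le d<p$.

Case I: $P$ is simple. The null spaces of $K(A,Au)$ form a line bundle over $\{A\succ0:\|A\|<\delta\}\times S^{p-1}$. The map $x\mapsto(A(x)+\varepsilon I,x)$ is homotopic to a constant, because the first factor is convex and $d<p$. Hence $v(x)$ can be chosen continuously on $S$.

If $s\le d$, regard $\psi/\|\psi\|$ as a self-map of $S^{d-1}$. By (3.2), the vectors $\psi(x)\pm t\psi(-x)$ never vanish for $0\le t\le1$. Our map is thus homotopic both to an odd map and to an even map. An odd map has odd degree [8, Proposition 2B.6]. An even map has even degree, since it factors through the double cover of projective space. This contradiction gives $s\ge d+1$.

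Case II: $P$ is rational. Clear denominators in $K(A(x)+\varepsilon I,\varepsilon x)$, and choose a largest minor that is not identically zero on $S$. Cramer's rule then gives a polynomial null vector $v(x)$ that is not identically zero on $S$.

For $0\ne\psi\in\mathbb R^s$, let $\chi(\psi)\in\mathbb R^{2s-1}$ be the coefficient vector of the polynomial $(\sum_j\psi_jt^{j-1})^2/\|\psi\|^2$. This is Hopf's embedding of projective space [9]; it is injective because a polynomial is determined up to sign by its square. By (3.2) and compactness, the odd map

$$f(x)=\chi(\psi(x))-\chi(\psi(-x))$$

is bounded above and away from zero wherever $\pi(x)=\|\psi(x)\|^2\|\psi(-x)\|^2\ne0$. Both factors of $\pi$ are nonzero analytic functions on the connected sphere $S$, so $\pi\not\equiv0$. Lemma 3.2 yields $2s-1\ge d$. □

The next lemma constructs $C(x)$ with no more rows than the nullity lost in one step. This is what allows the bounds from successive steps to be added.

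**Lemma 3.4.** *Let $A_*\succeq0$ have nullity $q\ge2$ and $\|A_*\|<\delta$. Then there is $A'\succeq0$ of nullity $q-1$, with $\|A'\|<\delta$, such that ${\rm nul}\,K(A_*)-{\rm nul}\,K(A')$ is at least $q$ if $P$ is simple, and at least $q/2$ if $P$ is rational.*

*Proof.* Let $\mathcal N$ be the null space of $A_*$. Let $V$ and $W$ be orthonormal bases of the right and left null spaces of $K(A_*)$, and define the linear map

$$L(Z)=W^{\mathrm T}\,\frac{d}{d\varepsilon}K(A_*+\varepsilon Z)\Big|_{\varepsilon=0}\,V .$$

Choose a unit vector $e\in\mathcal N$ that maximizes $s={\rm rank}\,L(ee^{\mathrm T})$. By Lemma 3.1(ii), the matrix $A'=A_*+\varepsilon ee^{\mathrm T}$ satisfies

$${\rm nul}\,K(A')\le{\rm nul}\,K(A_*)-s$$

for small $\varepsilon>0$. In particular, $L(ee^{\mathrm T})$ is singular, because $K(A')$ is. It remains to bound $s$ from below.

Let $\mathcal X=\mathcal N\cap e^\perp$, with orthogonal projector $\Pi$. In singular vector bases $[W_1,W_2]$ and $[V_1,V_2]$ of $L(ee^{\mathrm T})$, write, for $x\in\mathcal X$,

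$$L(ee^{\mathrm T})=\begin{bmatrix}D&0\\0&0\end{bmatrix},\qquad L(ex^{\mathrm T}+xe^{\mathrm T})=\begin{bmatrix}*&C_0(x)\\B_0(x)&Z_0(x)\end{bmatrix},$$

where $D$ is nonsingular of order $s$. By the choice of $e$, the matrix $L((e+\tau x)(e+\tau x)^{\mathrm T})$ has rank at most $s$. For small $\tau$, its Schur complement

$$\tau Z_0(x)+\tau^2\big[W_2^{\mathrm T}L(xx^{\mathrm T})V_2-B_0(x)D^{-1}C_0(x)\big]+O(\tau^3)$$

must therefore vanish. Hence

$$W_2^{\mathrm T}L(xx^{\mathrm T})V_2=B_0(x)D^{-1}C_0(x). \tag{3.3}$$

Next, $E=W_2^{\mathrm T}L(\Pi)V_2$ is nonsingular. Otherwise Lemma 3.1(i) gives $s_{\min}(L(ee^{\mathrm T}+\tau\Pi))=O(\tau^2)$. A second application, with $\varepsilon=\tau^2$, gives

$$s_{\min}\big(K(A_*+\tau^2ee^{\mathrm T}+\tau^3\Pi)\big)=O(\tau^4).$$

The argument of $K$ has smallest eigenvalue $\tau^3$, contrary to (2.1).

For unit $x\in\mathcal X$, put $Z_\tau(x)=ee^{\mathrm T}+\tau(\Pi-xx^{\mathrm T})$. We claim that, for small $\tau>0$ and every such $x$, the matrices $L(Z_\tau(x))$ and $C_0(x)V_2^{\mathrm T}$ have no common unit null vector. If this fails for a sequence $\tau\to0$, pass to convergent subsequences. Lemma 3.1(iii) and (3.3) give unit vectors $x$ and $y$ with

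$$\big(E-B_0(x)D^{-1}C_0(x)\big)y=0,\qquad C_0(x)y=0 .$$

Then $Ey=0$, a contradiction.

Fix such a $\tau$, and set

$$A(x)=A_*+\varepsilon Z_\tau(x),\qquad C(x)=C_0(x)V_2^{\mathrm T}V^{\mathrm T}.$$

For small $\varepsilon>0$, the matrices $K(A(x))$ and $C(x)$ have no common unit null vector for any $x$. Indeed, by Lemma 3.1(iii), a limit of such vectors would give a common unit null vector of $L(Z_\tau(x))$ and $C_0(x)V_2^{\mathrm T}$. Now Lemma 3.3 applies with $d=q-1$. □

### 3.3 The lower bound

We can now prove our first main result.

**Theorem 3.1.** *Let $P$ be a real reformulation defined near a strictly hard instance $(H_0,g_0)$ of multiplicity $p$, and let $m={\rm nul}\,P(\lambda_0;H_0,g_0)$. Then $P$ loses a quarter of the digits near $(H_0,g_0)$ in each of the following cases:*

*(i) $P$ is simple and $m\le p(p+1)/2$;*

*(ii) $P$ is rational and $m\le p(p+1)/4$.*

*In particular, for a real reformulation defined near $(-I,0)$, the loss occurs if it is simple of order at most $n(n+1)/2$, or rational of order at most $n(n+1)/4$.*

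*Proof.* Suppose that the loss does not occur, so that (2.1) holds with $\beta=4/3$. Starting from $A_*=0$, apply Lemma 3.4 for $q=p,p-1,\dots,2$. We reach a matrix $A_1\succeq0$ whose null space is spanned by a unit vector $e$.

Let $V$ be an orthonormal basis of the null space of $K(A_1)$. Apply Lemma 3.3 with $S=\{\pm e\}$, $A(x)=A_1$ and $C(x)=(e^{\mathrm T}x)V^{\mathrm T}$. Its proof for $d=1$ gives ${\rm nul}\,K(A_1)\ge2$. Thus $m\ge2+\sum_{q=2}^pq$ in the simple case, and $m\ge2+\frac12\sum_{q=2}^pq$ in the rational case. Each contradicts the corresponding assumption. □

**Remark 3.1.** The theorem also covers the following situations.

1) A complex matrix can be replaced by its real form, which has twice the order and the same smallest singular value. So complex rational reformulations of order at most $n(n+1)/8$ suffer the same loss near $(-I,0)$.

2) Scaling by $\|g\|$ or $\|H\|$ does not help. Both are smooth near $H_0={\rm diag}(-I_{n-1},2)$, $g_0=e_n/\sigma$, which is strictly hard of multiplicity $n-1$.

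3) For a simple real reformulation of order $O(n)$, a cluster of $O(\sqrt n)$ eigenvalues of $H$ already produces the loss.

## 4 An accurate reformulation of quadratic order

Equip $\mathbb R\times\mathbb R\times\mathbb R^n\times{\rm Sym}_n$ with the Euclidean and Frobenius inner products. Let $M$ be the matrix, in an orthonormal basis, of the map

$$(\alpha_0,\alpha_1,y,X)\mapsto\Big(\alpha_1,\ \ {\rm tr}\,X,\ \ -Hy-\sigma\alpha_0g,\ \ -\tfrac12(HX+XH)-\sigma\,g\vee y\Big). \tag{4.1}$$

Its order is $n(n+3)/2+2$. By Theorem 2.1, $(1,\lambda_{\rm opt},y,yy^{\mathrm T})$ with $y=\sigma h_{\rm opt}$ is an eigenvector for $\lambda_{\rm opt}$. To bound the sensitivity of this eigenvalue, we need two lemmas.

**Lemma 4.1.** *Let $\lambda_{\rm opt}>0$ and $z\in\mathbb C$, with $\varepsilon={\rm Re}\,z-\lambda_{\rm opt}>0$. Then $w=-\sigma(H+zI)^{-1}g$ satisfies*

$$\|w\|\le\lambda_{\rm opt}<|z|,\qquad|z^2-w^{\mathrm T}w|\ge|z|^2\frac{\mu\varepsilon}{a+\varepsilon}.$$

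*Proof.* Work in an eigenbasis of $H$, and put $a_i=\lambda_{\rm opt}+\theta_i$ and $\omega_i=(h_{\rm opt})_i^2/\|h_{\rm opt}\|^2$. Theorem 2.1 gives $|w_i|^2\le\omega_i\lambda_{\rm opt}^2a_i^2/(a_i+\varepsilon)^2$. The first assertion follows, and

$$\frac{\|w\|^2}{|z|^2}\le\sum_i\omega_i\,\frac{\lambda_{\rm opt}}{\lambda_{\rm opt}+\varepsilon}\,\frac{a_i}{a_i+\varepsilon}.$$

Thus $1-\|w\|^2/|z|^2$ is at least $\frac{\varepsilon}{a+\varepsilon}\sum_{\theta_i=\theta_1}\omega_i$. It is also at least $\frac\varepsilon{\lambda_{\rm opt}+\varepsilon}\ge\frac\varepsilon{a+\varepsilon}\frac a{a+\lambda_{\rm opt}}$. □

**Lemma 4.2.** *Suppose that $\lambda_{\rm opt}$ is an eigenvalue of an $N\times N$ matrix $M$, and that*

$$\|(zI-M)^{-1}\|\le\frac\kappa{{\rm Re}\,z-\lambda_{\rm opt}}\qquad\text{for }{\rm Re}\,z>\lambda_{\rm opt}. \tag{4.2}$$

*Then, for every $\Delta$, the largest real part $\widetilde\lambda$ of an eigenvalue of $M+\Delta$ satisfies*

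$$-8N^2\kappa^2\|\Delta\|\le\widetilde\lambda-\lambda_{\rm opt}\le\kappa\|\Delta\|. \tag{4.3}$$

*Proof.* The upper bound follows from a Neumann series. For the lower bound, note that $\kappa\ge1$, assume $\Delta\ne0$, and put $\varepsilon=4N\kappa^2\|\Delta\|$. Let $R$ and $\widetilde R$ be the resolvents of $M$ and $M+\Delta$ at $z=\lambda_{\rm opt}+\varepsilon$. Then $\|\widetilde R\|\le2\kappa/\varepsilon$, so

$$|{\rm tr}\,\widetilde R-{\rm tr}\,R|=|{\rm tr}(R\Delta\widetilde R)|\le1/(2\varepsilon).$$

Each eigenvalue of $M$ contributes a positive amount to ${\rm Re}\,{\rm tr}\,R$, and $\lambda_{\rm opt}$ contributes $1/\varepsilon$. Hence $|{\rm tr}\,\widetilde R|\ge1/(2\varepsilon)$, and $M+\Delta$ has an eigenvalue within $2N\varepsilon$ of $z$. □

**Theorem 4.1.** *Let $M$ be given by (4.1), and let $\lambda_{\rm opt}>0$.*

*(i) $\lambda_{\rm opt}$ is a rightmost eigenvalue of $M$. Its eigenspace has dimension one at easy instances, and dimension $p(p+3)/2$ at strictly hard instances of multiplicity $p$.*

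*(ii) If $\mu>0$, then (4.2) and (4.3) hold with*

$$\kappa=\frac{c\sqrt n}{\lambda_{\rm opt}^2\,\mu}, \tag{4.4}$$

*where $c$ depends only on an upper bound for $\|H\|$ and $\sigma\|g\|$.*

*Proof.* Below, $c$ denotes varying constants of the stated kind. Since $\lambda_{\rm opt}(\lambda_{\rm opt}+\theta_1)\le\sigma\|g\|$, we have $\lambda_{\rm opt}\le c$.

Take $z,\varepsilon,w$ as in Lemma 4.1, and put $H_z=H+zI$ and $\mathcal LX=(H_zX+XH_z)/2$. The inverses of $H_z$ and $\mathcal L$ have norm at most $1/(a+\varepsilon)$. For all vectors $x,k$,

$$\mathcal L(2x\vee k)=(H_zx)\vee k+x\vee(H_zk). \tag{4.5}$$

The linear system with matrix $zI-M$ and a unit right-hand side $(f_0,f_1,f,T)$ reads

$$z\alpha_0-\alpha_1=f_0,\quad z\alpha_1-{\rm tr}\,X=f_1,\quad H_zy+\sigma\alpha_0g=f,\quad\mathcal LX+\sigma\,g\vee y=T .$$

By (4.5), the last two equations give $y=\alpha_0w+k$ and $X=\alpha_0ww^{\mathrm T}+Y$, where

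$$k=H_z^{-1}f,\qquad Y=2w\vee k+\mathcal L^{-1}(T-w\vee f).$$

Both $\|k\|$ and $\|Y\|_{\rm F}$ are at most $c/(a+\varepsilon)$. The first two equations reduce to

$$(z^2-w^{\mathrm T}w)\,\alpha_0=zf_0+f_1+{\rm tr}\,Y .$$

As $\|w\|<|z|$, the system is uniquely solvable, so $\lambda_{\rm opt}$ is rightmost.

Now let $\mu>0$. Using Lemma 4.1, $a+\varepsilon\le c+|z|$ and $|z|\ge\lambda_{\rm opt}$, we obtain

$$|\alpha_0|\le\frac{(a+\varepsilon)(|z|+1)+c\sqrt n}{|z|^2\mu\varepsilon}\le\frac{c\sqrt n}{\lambda_{\rm opt}^2\mu\varepsilon}.$$

A bound of the same form follows for $y$ and $X$. It also holds for $\alpha_1=(f_1+{\rm tr}\,X)/z$, because $|z|\ge\max(\varepsilon,\lambda_{\rm opt})$ and $\|w\|\le\lambda_{\rm opt}$. With Lemma 4.2, this proves (ii).

Finally, take $z=\lambda_{\rm opt}$, a zero right-hand side and $w=-\sigma H_z^\dagger g$. In the easy case, $\alpha_0$ determines the solution. In the strictly hard case, (4.5) gives

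$$y=\alpha_0w+k,\qquad X=\alpha_0ww^{\mathrm T}+2w\vee k+Y,$$

with arbitrary $k\in\mathcal E_1$ and arbitrary symmetric $Y$ with range in $\mathcal E_1$. The equation $(\lambda_{\rm opt}^2-\|w\|^2)\alpha_0={\rm tr}\,Y$ then determines $\alpha_0$. The dimension is $p+p(p+1)/2$. □

By (ii), $\lambda I-M$ suffers neither of the losses in Definition 2.3. Together with Theorem 3.1, this gives the following.

**Corollary 4.1.** *Let $N_n$ be the least order of a real simple reformulation, defined for all data, that does not lose a quarter of the digits near any strictly hard instance. Then*

$$\frac{n(n+1)}2+1\le N_n\le\frac{n(n+3)}2+2 .$$

**Remark 4.1.** A change $(\delta H,\delta g)$ in the data changes $M$ by at most $\|\delta H\|+\sigma\|\delta g\|$. So (4.3) also bounds the sensitivity of the true multiplier, uniformly over the instances in Definition 2.3. The loss in Theorem 3.1 is therefore caused by the reformulation and not by (1.1).

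## 5 Reformulations without extra eigenvalues

The determinant of the QEP is

$$F(\lambda)=\det G(\lambda)=\det(H+\lambda I)^2\big(\lambda^2-\sigma^2g^{\mathrm T}(H+\lambda I)^{-2}g\big).$$

The elimination in section 4 shows that $\det(\lambda I-M)=F(\lambda)\prod_{i<j}\big(\lambda+\frac{\theta_i+\theta_j}2\big)$. We now determine the cost of excluding such extra factors. Call a reformulation *exact of exponent $r$* if $\det P$ equals $F^r$ times a continuous function without zeros, where $r$ is a positive integer.

**Theorem 5.1.** *Let $P$ be a real or complex reformulation that is exact of exponent $r$ near a strictly hard instance of multiplicity $p\ge2$. If $2^{\lfloor p/2\rfloor}$ does not divide $2r$, then $P$ loses half of the digits near that instance.*

*Proof.* We assume (2.1) with $\beta=2$ and derive the divisibility. Up to a continuous factor without zeros, $\det K(A,b)$ equals $\Phi(A,b)^r$, where

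$$\Phi(A,b)=\det(A)^2\big(1-\|A^{-1}b\|^2\big)$$

is a homogeneous polynomial of degree $2p$.

Let $A_*\succeq0$ have nullity $q\ge1$, and apply Lemma 3.1 to $K(A_*+\varepsilon I)$. The matrix $\widehat M$ is nonsingular, by part (i) and (2.1). Comparing orders of vanishing in part (ii), we obtain

$${\rm nul}\,K(A_*)=2rq. \tag{5.1}$$

Let $L(A,b)$ be the derivative of $K$ at $(0,0)$, compressed to the null spaces of $K(0)$ as in Lemma 3.1, and write $L(A)=L(A,0)$. Its order is $2rp$, and $L(I)$ is nonsingular. Multiplying on the left, we arrange that $L(I)=I$. Then Lemma 3.1(ii) gives $\det L=\Phi^r$.

Let $\Pi$ be an orthogonal projector of rank $k$. By (5.1) and Lemma 3.1(ii),

$${\rm nul}\,L(\Pi)\ge2r(p-k),\qquad{\rm nul}\,(I-L(\Pi))={\rm nul}\,L(I-\Pi)\ge2rk .$$

So $L(\Pi)$ is idempotent of rank $2rk$. Applying this to a sum of two mutually orthogonal projectors shows that their images anticommute. The spectral theorem then gives $L(A^2)=L(A)^2$, and hence

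$$L(A_1A_2+A_2A_1)=L(A_1)L(A_2)+L(A_2)L(A_1). \tag{5.2}$$

Let $\mathcal R$ be the range of $Q_1=L(e_1e_1^{\mathrm T})$. Let $B(u)$ be the restriction of $L(ue_1^{\mathrm T}+e_1u^{\mathrm T}-u_1e_1e_1^{\mathrm T})$ to $\mathcal R$; it is linear in $u$. We claim that, for unit $u$, it is an isomorphism onto the range of $L(uu^{\mathrm T})$.

To see this, write $u=u_1e_1+tx$ with a unit vector $x\perp e_1$, and put $Q_2=L(xx^{\mathrm T})$ and $T=L(e_1x^{\mathrm T}+xe_1^{\mathrm T})$. For $0\ne\varphi\in\mathcal R$, (5.2) yields

$$Q_2\varphi=0,\qquad Q_1T\varphi=0,\qquad Q_2T\varphi=T\varphi,\qquad T^2\varphi=\varphi .$$

Thus $\varphi$ and $T\varphi$ are independent. The nonzero vector $B(u)\varphi=u_1\varphi+tT\varphi$ is fixed by $L(uu^{\mathrm T})=u_1^2Q_1+u_1tT+t^2Q_2$. Both ranges have dimension $2r$, so the claim follows.

We can therefore define a continuous odd family of operators on $\mathcal R$ by

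$$J(u)=B(u)^{-1}L(uu^{\mathrm T})\,L(0,u)\,B(u),\qquad u\in S^{p-1}.$$

The identity $\det L=\Phi^r$ gives

$$\det\big[I-L(uu^{\mathrm T})+\varepsilon(zI+L(0,u))\big]=\varepsilon^{2r}(z^2-1)^r(1+\varepsilon z)^{2r(p-1)}.$$

The coefficient of $\varepsilon^{2r}$ on the left is $\det(zI+J(u))$. So $J(u)$ has only the eigenvalues $\pm1$. Consequently,

$$(u,\tau)\mapsto\|u\|\,J(u/\|u\|)+\mathrm i\tau I,$$

with the first term taken as zero at $u=0$, is a continuous odd map from $S^p$ to $GL_{2r}(\mathbb C)$.

Such a map trivializes the sum of $2r$ copies of the complexified tautological line bundle $\xi$ over $\mathbb{RP}^p$. By Adams [2, Theorem 7.3], the class $\xi-1$ has order $2^{\lfloor p/2\rfloor}$ in the reduced complex $K$-group of $\mathbb{RP}^p$. Hence $2^{\lfloor p/2\rfloor}$ divides $2r$. □

This bound is attained by a standard eigenvalue problem.

**Theorem 5.2.** *Let $n\ge2$. Consider complex matrices $M(H,g)$ of class $C^2$ whose characteristic polynomial is a power of $F$, and for which $\lambda I-M$ does not lose half of the digits near any strictly hard instance. Their least order is $(n+1)2^{\lfloor n/2\rfloor}$. It is attained by a matrix that is affine in $(H,g)$ and satisfies (4.2)–(4.4) whenever $\lambda_{\rm opt}>0$ and $\mu>0$.*

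*Proof.* A matrix with characteristic polynomial $F^r$ has order $2r(n+1)$. Theorem 5.1 at $(-I,0)$ gives the lower bound.

For the construction, let $s=2^{\lfloor n/2\rfloor}$. Take the standard Hermitian Clifford matrices $\gamma_1,\dots,\gamma_n$ of order $s$, which satisfy $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$. Put $\Gamma=[\gamma_1,\dots,\gamma_n]$, $\gamma(w)=\sum_iw_i\gamma_i$, and

$$M=\begin{bmatrix}0&\Gamma\\-\sigma g\otimes I_s&-H\otimes I_s\end{bmatrix}.$$

With $w=-\sigma(H+zI)^{-1}g$, the Schur complement of the lower right block of $zI-M$ is $zI-\gamma(w)$. Since $\gamma(w)^2=(w^{\mathrm T}w)I$ and ${\rm tr}\,\gamma(w)=0$, its determinant is $(z^2-w^{\mathrm T}w)^{s/2}$. Thus $\det(zI-M)=F(z)^{s/2}$.

Now take $z$ as in Lemma 4.1. For a unit right-hand side $(f_0,f)$, the system with matrix $zI-M$ has the solution $(\varphi,\,w\otimes\varphi+k)$, where

$$k=\big((H+zI)^{-1}\otimes I_s\big)f,\qquad\varphi=\frac{(zI+\gamma(w))(f_0+\Gamma k)}{z^2-w^{\mathrm T}w}.$$

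We have $\|k\|\le1/(a+\varepsilon)$, $\|\Gamma\|=\sqrt n$ and $\|\gamma(w)\|\le2\|w\|$. Lemma 4.1 gives

$$\|\varphi\|\le\frac{3(a+\varepsilon+\sqrt n)}{|z|\,\mu\varepsilon}.$$

This yields (4.2) with $\kappa$ of the form (4.4), and Lemma 4.2 gives (4.3). □

**Remark 5.1.** The QEP (1.2) and its linearizations have $r=1$. For $n=2$ and $n=3$, Theorem 5.2 gives an accurate matrix of order $2n+2$ with the same determinant. For $n\ge4$, Theorem 5.1 shows that every reformulation with this determinant that is defined near $(-I,0)$ loses half of the digits there, whatever its order and whether or not it contains $H^2$.

## 6 Conclusions

In this paper, we determined how far the eigenvalue reformulations of the cubic regularization model can be improved in accuracy. For real simple $C^2$ reformulations, a uniformly linear error bound near strictly hard instances requires order $(1+o(1))\,n^2/2$, and this order suffices. For complex matrices whose characteristic polynomial is a power of $\det G$, the least order is $(n+1)2^{\lfloor n/2\rfloor}$ when $n\ge2$.

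The bounds concern the multiplier obtained from one eigenvalue problem under worst-case normwise perturbations. They do not restrict methods that detect the hard case and treat it separately, or that refine the eigenvalue afterwards. We have not determined whether the loss in Theorem 3.1 can be raised from a quarter to a half of the digits, nor closed the gap of $n+1$ in Corollary 4.1.
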